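# The Price of Hierarchizing Pareto Dominance in Multi-Objective Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the mixed Pareto-lexicographic order with priority levels (MPL-PL), the objectives are split into ranked groups, and each group keeps the Pareto front of the arms left by the previous one. We determine how hard such a hierarchy is to learn in stochastic linear bandits. Under the existing Pareto level regret, sublinear regret on all levels is possible if and only if every intermediate level has a single objective. The $\widetilde O((dT)^{2/3})$ guarantee stated in earlier work therefore cannot hold in general, for any algorithm. We then charge each arm the smallest tolerance with which it survives all levels. Under this measure every hierarchy is learnable, and we give matching upper and lower bounds for large arm sets. For level sizes $m_1,\dots,m_l$, the minimax regret is $T^{1-1/(2p+1)}$ up to logarithmic and dimension factors, where
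$$p=1+m_2+m_2m_3+\cdots+m_2\cdots m_{l-2}+2\,m_2\cdots m_{l-1}$$
($p=2$ for two levels), provided that some level before the last has several objectives. The dependence on the dimension is also tight. For every hierarchy, we further obtain the minimax sample complexity of identifying a near-optimal arm, including the full trade-off between the levels.

## Introduction

In a multi-armed bandit problem, a learner repeatedly picks an arm and sees only the reward of that arm. When the reward is a vector, the learner also needs a rule for comparing arms. The Pareto order treats all objectives alike (Drugan and Nowé 2013), while the lexicographic order ranks them strictly (Hüyük and Tekin 2021).

Many preferences lie between these extremes. A clinician may screen treatments on several safety criteria, then on several measures of efficacy, and finally on cost. Lai et al. (2021) formalized such preferences as priority levels. Cheng et al. (2024) brought them to multi-objective stochastic linear bandits (MOSLB). They stated a regret bound of $\widetilde O((dT)^{2/3})$ per level, for any hierarchy and any number of arms. They gave no lower bound, and they left optimal arm identification open.

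That bound suggests that the shape of a hierarchy has little effect on its difficulty. We show that the shape determines the rate. A small estimation error changes which arms reach the next level, and these arms then eliminate others. The contributions are as follows.

- We characterize the hierarchies that are learnable under the Pareto level regret. One intermediate level with two objectives forces linear regret, already with three arms (Theorem 3).
- We find the estimation accuracy that a hierarchy requires. If level $j$ may use a tolerance up to $r_j$, the accuracy $\prod_j r_j^{p_j}$ is sufficient and necessary up to constants, where $p_j$ is a product of level sizes (Theorems 1 and 4).
- We give a polynomial-time algorithm whose tolerance regret and identification cost are minimax optimal up to logarithmic factors on large arm sets (Theorems 2 and 5).

We next review related work and describe the problem. We then present the algorithms and the lower bounds. All proofs are in the Appendix.

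## Related Work

### Stochastic Bandits

Linear bandits with scalar rewards admit regret $\widetilde O(d\sqrt T)$, and $\widetilde O(\sqrt{dT})$ for polynomially many arms (Auer 2002; Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011). The cost of estimating the optimal value is studied by Maiti, Xu, and Jamieson (2026) and in arXiv:2612.11476, which proves lower bounds that are superlinear in $d$. Our auxiliary Lemma 5 is a bound of that kind, proved here in the form that we need.

### Multi-objective Bandits

With a single Pareto level, regret $\widetilde O(d\sqrt T)$ is attainable (Lu et al. 2019). For the lexicographic order, Hüyük and Tekin (2021) obtained $\widetilde O(T^{2/3})$ regret with a fixed number of arms by chaining confidence intervals. Faster rates are known given a bound on the trade-off between objectives (Xue et al. 2025, 2026a).

Identification has been studied for Pareto fronts (Auer et al. 2016). Xue et al. (2026b) treat general preference relations, asymptotically in the confidence level and assuming that the answer is locally stable. We assume no stability. The closest work is Cheng et al. (2024), whose model and two-stage algorithm design we adopt.

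### Hierarchical Choice with Tolerances

Allowing slack at each stage of a hierarchical optimization goes back at least to Waltz (1967). Our notion of approximate optimality extends the recursive approximation of Henzinger et al. (2022, Definition 9) from scalar levels to Pareto levels. Their Example 7 is a staircase like the base case of our construction. Diana et al. (2021) and Abernethy, Schapire, and Syed (2024) also study the instability of scalar hierarchies.

It is known that sequential filtering can produce cyclic choices (Manzini and Mariotti 2007), and Theorem 3 exploits such a cycle. Our upper bound uses the hypervolume indicator (Zitzler and Thiele 1999) and random thresholds, a standard stabilizing device (Impagliazzo et al. 2022).

## Problem Description

At round $t\in[T]$, the learner sees the contexts $\mathbf x_{t,a}\in\mathbb R^d$ of at most $K$ arms, where $K\ge3$. The contexts are arbitrary but fixed in advance. The learner plays $a_t$ and observes $y_{t,i}=\langle\boldsymbol\theta_i^*,\mathbf x_{t,a_t}\rangle+\xi_{t,i}$ for each $i\in[m]$. We assume that $\|\mathbf x_{t,a}\|\le1$, $\|\boldsymbol\theta_i^*\|\le 1$, and each $\xi_{t,i}$ is conditionally 1-sub-Gaussian. All our lower bounds use a fixed arm set and independent standard Gaussian noise.

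Within a round we write $\mu_i(a)$ for the mean rewards, and we call such an array a *table*.

### Priority Levels

The objectives are partitioned into consecutive levels $L_1,\dots,L_l$ of sizes $m_1,\dots,m_l$, with $l\ge2$. A level is *wide* if $m_j\ge2$ and *narrow* otherwise. Levels $2,\dots,l-1$ are *intermediate*. The Pareto suboptimality gap of arm $a$ at level $j$, relative to a set $S$ of arms, is
$$\Delta_j(a;S)=\max\Big\{0,\ \max_{b\in S}\min_{i\in L_j}\big(\mu_i(b)-\mu_i(a)\big)\Big\},\qquad \Delta_j(a;\emptyset)=0 .$$
It is nondecreasing in $S$. It changes by at most $2\epsilon$ when every entry of the table changes by at most $\epsilon$.

**Definition 1** *(Survivors).* For tolerances $\boldsymbol\eta\in[0,\infty)^l$, let $A_0^{\boldsymbol\eta}$ be the set of all arms, and let
$$A_j^{\boldsymbol\eta}=\{a\in A_{j-1}^{\boldsymbol\eta}:\Delta_j(a;A_{j-1}^{\boldsymbol\eta})\le\eta_j\}.$$
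These sets are nonempty. The arms in $A_l^{\mathbf 0}$ are MPL-PL optimal.

### Pareto Level Regret

The regret of Cheng et al. (2024) has one digit for each level:
$$PLR_j(T)=\sum_{t=1}^T\Delta_j(a_t;A^{\mathbf 0}_{j-1})\,\mathbb I(a_t\in A^{\mathbf 0}_{j-1}).$$

**Remark 1.** That paper leaves the comparison set implicit. We use the survivors of the preceding levels, as its Algorithm 3 does, so that narrow levels give the lexicographic regret. Our impossibility result also holds if gaps are measured against all arms, or if weakly dominated arms are discarded too.

### Tolerance Regret

The Pareto level regret is often unlearnable, as we will show. It also stops measuring the later levels once an arm misses the first level by any amount. The following measure has neither defect.

**Definition 2** *(Tolerance gap).* An arm is $\mathbf r$-*optimal* if it lies in $A_l^{\boldsymbol\eta}$ for some $\boldsymbol\eta$ with $0\le\eta_j\le r_j$ for all $j$. Its tolerance gap $g(a)\in[0,2]$ is the infimum of the numbers $r$ for which it is $(r,\dots,r)$-optimal. The tolerance regret is $TR(T)=\sum_{t=1}^T g(a_t)$.

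**Remark 2.** The tolerance gap has three basic properties.

- With a single level, it is the usual Pareto suboptimality gap.
- It vanishes exactly on the MPL-PL optimal arms, because sufficiently small tolerances act like zero on a finite arm set.
- If $b$ is at least as good as $a$ on every objective before level $j$, then $b$ reaches level $j$ whenever $a$ does. So $b$ cannot beat $a$ by more than $g(a)$ on all objectives of level $j$.

Our results are stated in terms of the exponents
$$p_1=1,\qquad p_j=m_2m_3\cdots m_j\ \ (1<j<l),\qquad p_l=p_{l-1},$$
and the quantities
$$p=\sum_{j=1}^lp_j,\qquad \Pi(\mathbf r)=\prod_{j=1}^l r_j^{p_j},\qquad \Lambda=d\min\{d,\log K\}.$$
The notation $\widetilde O$ hides constants that depend on the level sizes, and powers of the logarithms of $T$, $d$, $1/\delta$ and $1/\Pi(\mathbf r)$. It hides no dependence on $K$.

## The Learning Algorithms

### Certified Filter

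Let $\hat\mu$ be an estimated table with entries in $[-1,1]$, and let $\hat\Delta_j$ denote its gaps. Optimism alone does not suffice, because an arm retained by mistake can eliminate good arms later. Algorithm 1 therefore tracks an inner set of arms that certainly survive and an outer set of arms that may survive. It redraws the tolerances until the two sets offer nearly the same value of objective $m$, which belongs to the last level.

**Algorithm 1: Certified Filter (CF)**

Input: table $\hat\mu$, accuracy $\epsilon$, budgets $\mathbf r$.

1. Let $\mathcal I_0=\mathcal O_0$ be the set of all arms.
2. For $j=1,\dots,l-1$, draw $\eta_j$ uniformly from $[0,r_j]$ and set
$$\mathcal I_j=\{a\in\mathcal I_{j-1}:\hat\Delta_j(a;\mathcal O_{j-1})\le\eta_j-2\epsilon\},$$
$$\mathcal O_j=\{a\in\mathcal O_{j-1}:\hat\Delta_j(a;\mathcal I_{j-1})\le\eta_j+2\epsilon\}.$$
3. If $\mathcal I_{l-1}\neq\emptyset$ and $\max_{\mathcal O_{l-1}}\hat\mu_m-\max_{\mathcal I_{l-1}}\hat\mu_m\le r_l/2$, return a maximizer of $\hat\mu_m$ on $\mathcal I_{l-1}$. Otherwise start a new trial from step 1.

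**Theorem 1.** *Let $\mathbf r\in(0,1]^l$ and $\epsilon\le\Pi(\mathbf r/17)$. Each trial of CF returns an arm with probability at least $1/2$. The returned arm is $\mathbf r$-optimal for every table whose entries are within $\epsilon$ of $\hat\mu$.*

**Remark 3.** A trial takes $O(mK^2)$ operations. The required accuracy does not depend on the number of arms, nor on the sizes of the first and last levels.

### MOSLB-CF

Algorithm 2 explores until all arms are estimated to accuracy $\epsilon$, and otherwise calls the filter. Set
$$\gamma=1+\sqrt{2\log(2m/\delta)+\min\{2\log(KT),\,d\log(1+T)\}},\qquad \Gamma=d\gamma^2\log(1+T)=\widetilde O(\Lambda).$$

**Algorithm 2: MOSLB-CF**

Input: $T$, $\delta\in(0,1)$, $\epsilon\in(0,1]$, $\mathbf r$. Initialize $V=I_d$ and $\mathbf b_i=\mathbf 0$ for $i\in[m]$. At each round $t$:

1. *Exploration.* If $\max_a\gamma\|\mathbf x_{t,a}\|_{V^{-1}}>\epsilon$, play the first maximizer $a_t$. Add $\mathbf x_{t,a_t}\mathbf x_{t,a_t}^\top$ to $V$, and add $y_{t,i}\mathbf x_{t,a_t}$ to each $\mathbf b_i$.
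2. *Exploitation.* Otherwise, let $\hat\mu_i(a)$ be $\langle V^{-1}\mathbf b_i,\mathbf x_{t,a}\rangle$ clipped to $[-1,1]$. Play $\mathrm{CF}(\hat\mu,\epsilon,\mathbf r)$ and make no update.

**Theorem 2.** *For every hierarchy, with $\epsilon=\Pi(\mathbf r/17)$, the following hold.*

*(a) If every $r_j$ equals $\min\{1,17(\Gamma/T)^{1/(2p+1)}\}$, then with probability at least $1-\delta$,*
$$TR(T)\le34\,T\,(\Gamma/T)^{1/(2p+1)}=\widetilde O\big(T(\Lambda/T)^{1/(2p+1)}\big).$$

*(b) On a fixed arm set and for any $\mathbf r\in(0,1]^l$, the algorithm finds an $\mathbf r$-optimal arm with probability at least $1-\delta$ after $\widetilde O(\Lambda/\Pi(\mathbf r)^2)$ pulls.*

## Lower Bounds

### Learnability under Pareto Level Regret

**Theorem 3.** *(a) Suppose that an intermediate level $j$ is wide. For every learner and every $T$, there is an instance with $d=K=3$ on which*
$$\mathbb E[PLR_j(T)+PLR_{j+1}(T)]\ge T/10.$$

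*(b) If all intermediate levels are narrow, some learner achieves $\max_jPLR_j(T)\le8\,\Gamma^{1/3}(KT)^{2/3}$ with probability at least $1-\delta$.*

**Remark 4.** Part (a) contradicts Theorem 2 of Cheng et al. (2024), read digit by digit as in that paper's conclusion. It applies to the sizes $(3,3,4)$ used in their experiments.

### Optimality of the Rates

The next theorem shows that Theorem 1 is sharp, up to an absolute constant factor in the tolerances.

**Theorem 4.** *Let $\mathbf r\in(0,1/8]^l$. There are a number $0<\epsilon\le\min\{1/8,\Pi(8\mathbf r)\}$ and tables $\mu^0,\mu^1$ on at most $\Pi(\mathbf r)^{-l}$ arms with the following properties.*

1. *All entries lie in $[-1,1]$, and those of level 1 lie in $[-1/4,1/4]$.*
2. *For each arm, $\mu^0(a)-\mu^1(a)\in\{\mathbf 0,\pm\epsilon\mathbf 1_{L_1}\}$, where $\mathbf 1_{L_1}$ is the indicator vector of level 1.*
3. *No arm is $\mathbf r$-optimal for both tables.*
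4. *If some level before the last is wide, every arm on which the tables differ has tolerance gap at least $1/2$ in both.*

**Theorem 5.** *There is a constant $C$, depending only on the level sizes, such that the following hold for $d\ge2m$.*

*(a) Suppose that some level before the last is wide, $T\ge\Lambda$ and $K\ge T^C$. For every learner there is an instance on which*
$$\mathbb E\,TR(T)\ge C^{-1}\,T\,(\Lambda/T)^{1/(2p+1)}.$$

*(b) Suppose that $0<r_j\le1/C$ for all $j$ and $K\ge(d/\Pi(\mathbf r))^C$. A learner that finds an $\mathbf r$-optimal arm with probability at least $3/4$ on every instance needs at least $C^{-1}\Lambda/\Pi(\mathbf r)^2$ pulls in expectation on some instance.*

**Remark 5.** Theorems 2 and 5 match in $T$, $d$, $\log K$ and every $r_j$. The table lists some consequences, omitting $\Lambda$ and logarithms.

| Level sizes | $p$ | Minimax regret | Identification cost |
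|---|---|---|---|
| $(3,2)$ | 2 | $T^{4/5}$ | $(r_1r_2)^{-2}$ |
| $(2,2,2)$ | 5 | $T^{10/11}$ | $(r_1r_2^2r_3^2)^{-2}$ |
| $(3,3,4)$ | 7 | $T^{14/15}$ | $(r_1r_2^3r_3^3)^{-2}$ |
| $(2,2,2,2)$ | 11 | $T^{22/23}$ | $(r_1r_2^2r_3^4r_4^4)^{-2}$ |

A lexicographic order on $m$ objectives has $p=m$. Grouping the same objectives into pairs gives $p=3\cdot2^{m/2-2}-1$. Thus the *exponent* of the sample complexity can be exponentially larger for a mixed order than for either pure order.

## Conclusions

We characterized the hierarchies that are learnable under the Pareto level regret. For the tolerance gap introduced here, we determined the minimax regret and the identification cost. Each intermediate level multiplies by its size the exponents of its own tolerance and of all later tolerances. Adding objectives to the first or last level leaves these exponents unchanged.

Two limitations remain. Theorem 5 needs polynomially many arms, and we do not determine the exact dependence on $K$ below that range. Its regret bound also excludes the essentially lexicographic case $m_1=\dots=m_{l-1}=1$, although its identification bound covers that case.

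## Appendix

### A. Proof of Theorem 1

Let $\mu$ be any table within $\epsilon$ of $\hat\mu$. By monotonicity of the gaps and induction on $j$,
$$\mathcal I_j\subseteq A_j^{\boldsymbol\eta}\subseteq\mathcal O_j\qquad(j<l).\tag{1}$$
In particular $\mathcal O_j\ne\emptyset$. A returned arm $a$ lies in $A^{\boldsymbol\eta}_{l-1}$ and satisfies $\Delta_l(a;A^{\boldsymbol\eta}_{l-1})\le r_l/2+2\epsilon\le r_l$. Hence it is $\mathbf r$-optimal. It remains to bound the probability that a trial fails.

Fix a level $j$. Let $H(S)\in[0,1]$ be the fraction of the volume of $[-1,1]^{m_j}$ that lies coordinatewise below the estimated level-$j$ vector of some arm in $S$. For $S\subseteq S'$, put
$$J(S,S')=\max_a\big[\hat\Delta_j(a;S')-\hat\Delta_j(a;S)\big].$$

**Lemma 1.** *For $S\subseteq S'$ and $\beta>0$, we have $J(S,S')\le2\beta+2\beta^{1-m_j}(H(S')-H(S))$.*

*Proof.* Take an arm $a$ that attains $J=J(S,S')$. Consider the open cube
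$$\{z:\hat\Delta_j(a;S)<z_i-\hat\mu_i(a)<\hat\Delta_j(a;S')\text{ for all }i\in L_j\}.$$
If it is nonempty, it lies above $a$ and below the arm of $S'$ that attains $\hat\Delta_j(a;S')$. So it is contained in $[-1,1]^{m_j}$. By the definition of $\hat\Delta_j(a;S)$, none of its points lies below an arm of $S$. Hence $(J/2)^{m_j}\le H(S')-H(S)$. Finally, either $J/2\le\beta$ or $J/2\le\beta^{1-m_j}(J/2)^{m_j}$. ∎

Define
$$\rho_j=\sup_f\mathbb E[f(\mathcal O_j)-f(\mathcal I_j)],$$
where $f$ ranges over the set functions with values in $[0,1]$ that are nondecreasing under inclusion. Note that $\rho_0=0$.

**Lemma 2.** *For $1\le j<l$, we have $\rho_j\le(13\rho_{j-1}^{1/m_j}+4\epsilon)/r_j$.*

*Proof.* Fix such an $f$, and fix $\beta\in(0,1]$ with $\beta^{m_j}\ge\rho_{j-1}$. Write $r=r_j$, $\mathcal I=\mathcal I_{j-1}$ and $\mathcal O=\mathcal O_{j-1}$. Define
$$v_S(s)=f(\{a\in S:\hat\Delta_j(a;S)\le s\}),\qquad W(S)=\mathbb E_{\eta_j}v_S(\eta_j).$$
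Since $\eta_j$ is uniform on $[0,r]$,
$$|\mathbb E_{\eta_j}v_S(\eta_j+h)-W(S)|\le|h|/r\qquad\text{for all }h\in\mathbb R.\tag{2}$$

Let $J=J(\mathcal I,\mathcal O)$, which is independent of $\eta_j$. The definitions give
$$f(\mathcal O_j)\le v_{\mathcal O}(\eta_j+2\epsilon+J),\qquad f(\mathcal I_j)\ge v_{\mathcal I}(\eta_j-2\epsilon-J).$$
Since $H$ is monotone, Lemma 1 gives $\mathbb EJ\le2\beta+2\beta^{1-m_j}\rho_{j-1}\le4\beta$. By (2),
$$\mathbb E[f(\mathcal O_j)-f(\mathcal I_j)]\le\mathbb E[W(\mathcal O)-W(\mathcal I)]+(8\beta+4\epsilon)/r.\tag{3}$$

The function $W$ need not be monotone, because new arms can eliminate old ones. We correct this with the hypervolume. Put $\lambda=2\beta^{1-m_j}/r$ and $F=W+\lambda H$. For $S\subseteq S'$ we have $v_S(s)\le v_{S'}(s+J(S,S'))$. Together with (2) and Lemma 1, this yields
$$F(S)\le F(S')+2\beta/r.$$
Therefore $\bar F(S)=\max_{R\subseteq S}F(R)$ is monotone, takes values in $[0,1+\lambda]$, and satisfies $F\le\bar F\le F+2\beta/r$. Since $H(\mathcal O)\ge H(\mathcal I)$,
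$$\mathbb E[W(\mathcal O)-W(\mathcal I)]\le\mathbb E[\bar F(\mathcal O)-\bar F(\mathcal I)]+\frac{2\beta}r\le(1+\lambda)\rho_{j-1}+\frac{2\beta}r\le\frac{5\beta}r.$$
Substitute this into (3) and take the infimum over $\beta$. ∎

Now set $q_{l-1}=r_l/17$, and $q_{j-1}=(r_jq_j/17)^{m_j}$ for $j=l-1,\dots,2$. Then $\Pi(\mathbf r/17)=r_1q_1/17$, so Lemma 2 gives $\rho_1\le q_1$. For $2\le j<l$ we have $\epsilon\le q_1\le q_{j-1}\le r_jq_j/17$. By Lemma 2, $\rho_{j-1}\le q_{j-1}$ then implies $\rho_j\le q_j$. Thus $\rho_{l-1}\le r_l/17$.

Take $f(S)=(2+\max_S\hat\mu_m)/3$ for $S\neq\emptyset$, and $f(\emptyset)=0$. A failed trial has $f(\mathcal O_{l-1})-f(\mathcal I_{l-1})>r_l/6$. By Markov's inequality, this has probability at most $6/17$. ∎

### B. Proof of Theorem 2

**Lemma 3.** *Algorithm 2 has at most $2\Gamma/\epsilon^2$ exploration rounds. With probability at least $1-\delta$, every entry of $\hat\mu$ is $\epsilon$-accurate in every exploitation round. Both claims hold for any exploitation rule.*

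*Proof.* Each exploration round increases $\log\det V$ by at least $\log(1+\epsilon^2/\gamma^2)\ge\epsilon^2/(2\gamma^2)$. Since $\log\det V\le d\log(1+T)$, the first claim follows.

Let $\mathbf s_i=\sum\xi_{s,i}\mathbf x_{s,a_s}$, summed over the past exploration rounds. Before clipping, the error at a context $\mathbf x$ is
$$\mathbf x^\top V^{-1}\mathbf s_i-\mathbf x^\top V^{-1}\boldsymbol\theta_i^*.$$
The second term is at most $\|\mathbf x\|_{V^{-1}}$ in absolute value. We bound the first by $(\gamma-1)\|\mathbf x\|_{V^{-1}}$, according to which term attains the minimum in $\gamma$.

- The exploration rounds and arms depend only on the contexts. So $\mathbf x^\top V^{-1}\mathbf s_i$ is sub-Gaussian with variance proxy at most $\|\mathbf x\|_{V^{-1}}^2$. A union bound over $mKT$ triples handles the term $2\log(KT)$.
- By Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011), with probability at least $1-\delta/m$ we have $\|\mathbf s_i\|_{V^{-1}}^2\le2\log(m/\delta)+\log\det V$ at all times. Cauchy–Schwarz then handles the term $d\log(1+T)$.

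Clipping does not increase the error. ∎

On this event, Theorem 1 shows that every exploitation round plays an $\mathbf r$-optimal arm.

For (a), let $u=(\Gamma/T)^{1/(2p+1)}$. If $17u>1$, then $TR(T)\le2T\le34uT$. Otherwise $\epsilon=u^p$, and
$$TR(T)\le4\Gamma u^{-2p}+17uT=21uT.$$

For (b), choose the least $T$ with $T>2\Gamma/\epsilon^2$, which is $\widetilde O(\Lambda/\epsilon^2)$. An exploitation round must occur by time $T$. Output the arm of the first one. ∎

### C. Proof of Theorem 3

*Part (a).* Use arms $a,b,c$ whose contexts are the standard basis of $\mathbb R^3$, with the following means.

| Objective | $a$ | $b$ | $c$ |
|---|---|---|---|
| first of level $j$ | $2/3$ | $1/3$ | $0$ |
| all others of level $j$ | $1/3$ | $0$ | $2/3$ |
| all of level $j+1$ | $0$ | $2/3$ | $1/3$ |

In instance $v\in\{a,b,c\}$, arm $v$ has mean $-\zeta$ on every objective of level 1. All remaining means are zero. So level 1 removes exactly the arm $v$.

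- In instance $c$, arm $b$ has gap $1/3$ at level $j$.
- In instance $a$, arms $b$ and $c$ both pass level $j$, and $c$ has gap $1/3$ at level $j+1$.
- In instance $b$, arms $a$ and $c$ both pass level $j$, and $a$ has gap $1/3$ at level $j+1$.

Thus every arm costs $1/3$ in some instance. When $\zeta=0$, some arm is pulled at least $T/3$ times in expectation. Now take $\zeta=1/(15\sqrt{mT})$. By Pinsker's inequality, the law of the history in each instance is within total variation $\zeta\sqrt{mT}/2=1/30$ of its law when $\zeta=0$. So in the instance where that arm is charged, it is pulled at least $3T/10$ times in expectation.

*Part (b).* We use Algorithm 2 with an exploitation rule based on the chaining of Hüyük and Tekin (2021). Let $B_1$ be the set of arms whose estimated level-1 gap against all arms is at most $2\epsilon$. For an intermediate level $j$, link two arms of $B_{j-1}$ if their level-$j$ estimates differ by at most $2\epsilon$. Let $B_j$ be the connected component that contains the highest estimate. Play a maximizer $a$ of $\hat\mu_m$ on $B_{l-1}$.

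Assume the event of Lemma 3. We claim that $a\in A_j^{\mathbf 0}$ implies $A_j^{\mathbf 0}\subseteq B_j$, for $1\le j<l$. For $j=1$ the inclusion always holds. For $j>1$, induction gives $A_j^{\mathbf 0}\subseteq B_{j-1}$. Since level $j$ is narrow, all arms of $A_j^{\mathbf 0}$ have the same level-$j$ mean as $a$. They are therefore linked to $a\in B_j$, which proves the claim.

It follows that $a$ is charged at most $4\epsilon$ at level 1, at most $2K\epsilon$ at an intermediate level, and at most $2\epsilon$ at level $l$. Hence $PLR_j(T)\le4\Gamma/\epsilon^2+4K\epsilon T$. Take $\epsilon=(\Gamma/(KT))^{1/3}$. If this exceeds 1, the claimed bound is trivial. ∎

### D. Proof of Theorem 4

We build the tables from the last level upward. The idea is to reveal the arms gradually in two nearly identical orders, so that the winners under one order are never winners under the other.

**Definition 3** *(Ladder).* For $2\le j\le l$, a $j$-ladder of length $N\ge1$ consists of:

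- a finite set $G$ of arms with rewards in $[-1,1]$ on levels $j,\dots,l$, where the level-$j$ rewards are at least $-1/2$;
- a colour $0$ or $1$ for some of the arms;
- arrival maps $t^0,t^1:G\to\{0,\dots,N+1\}$, each attaining $0$, with $|t^0-t^1|\le1$.

Write $G_s^\omega=\{a:t^\omega(a)\le s\}$ for $\omega\in\{0,1\}$ and integers $s\ge0$. We require that, for $s\le N$ and tolerances at most $\mathbf r$, filtering $G_s^\omega$ through levels $j,\dots,l$ leaves only arms of colour $\omega$.

An arm is *sensitive* if $t^0(a)\ne t^1(a)$. The ladder is *costly* if this filtering leaves no sensitive arm, for all $\omega$, all $s\ge0$ and all tolerances below $1/2$.

**Base case.** Let $N=\lceil1/(8r_l)\rceil$, so that $N\le1/(4r_l)$. Take arms $k=0,\dots,2N+1$. Arm $k$ has reward $k/(2N+1)$ on every objective of level $l$, and colour $k\bmod2$. Put $t^0(k)=\lceil k/2\rceil$ and $t^1(k)=\lfloor k/2\rfloor$.

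For $s\le N$ we have $G_s^\omega=\{0,\dots,2s+\omega\}$. Since $1/(2N+1)>r_l$, only the arm $2s+\omega$ survives. So this is an $l$-ladder.

**Lemma 4.** *Let $2\le j<l$. From a $(j+1)$-ladder $G$ of length $N$, one can build a $j$-ladder $G'$ of length $N'$ with*
$$\Big(\frac N{8r_j}\Big)^{m_j}\le N',\qquad N'+1\le\Big(\frac N{r_j}\Big)^{m_j},\qquad|G'|\le4(N'+1)|G|.$$
*It is costly if level $j$ is wide or if $G$ is costly.*

*Proof.* Let $h=r_j/N\le1/8$ and $n=\lfloor1/(2h)\rfloor$. List the grid $\{0,2h,\dots,2(n-1)h\}^{m_j}$ in increasing lexicographic order as $z_0,\dots,z_{N'}$. Then $N'=n^{m_j}-1\ge(n/2)^{m_j}$ and $n\ge1/(4h)$, so $N'$ satisfies the stated bounds. Moreover,
$$\text{if }k<s,\text{ some coordinate of }z_s-z_k\text{ is at least }2h.\tag{4}$$
For $\nu\in\{0,1\}$, put $z_k^\nu=z_k+h\mathbf e_{\nu+1}$ if level $j$ is wide, and $z_k^\nu=z_k$ if it is narrow.

A *copy* of $a\in G$ inherits the colour of $a$ and its rewards on levels $j+1,\dots,l$. We call $a$ its *original*. The arms of $G'$ are the following, where $0\le k\le N'$, $\nu\in\{0,1\}$ and $a\in G$.

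- A copy $(k,\nu,a)$ with level-$j$ vector $z_k^\nu-h\,t^\nu(a)\mathbf 1$.
- A *closing* copy of $a$ with level-$j$ vector $\mathbf 1$.
- If level $j$ is wide, an uncoloured *blocker* $(k,\nu)$ with level-$j$ vector $z_k^\nu+h\mathbf 1$ and reward $-1$ on all later objectives.

All level-$j$ rewards lie in $[-1/4,1]$, because $h(N+1)\le2r_j$ and $2nh\le1$. The bound on $|G'|$ follows from $|G|\ge2$.

The arrival times in order $\omega$ are as follows.

- Closing copies arrive at $N'+1$.
- If level $j$ is wide, the copy $(k,\nu,a)$ arrives at $k$. The blocker $(k,\nu)$ arrives at $k+1$ if $\nu=\omega$, and at $k$ otherwise.
- If level $j$ is narrow, the copy $(k,\nu,a)$ arrives at $k+1$ if $\nu\ne\omega$ and $a$ is sensitive, and at $k$ otherwise.

*Claim.* Filter the arms present at time $s$ in order $\omega$ through level $j$, with any tolerance $\eta\ge0$. The originals of the surviving copies form the set $G^\omega_{\lfloor\eta/h\rfloor}$ if $s\le N'$, and the set $G=G^\omega_{N+1}$ if $s>N'$.

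The second case holds because closing copies have gap zero. So let $s\le N'$.

First we check that no present arm exceeds $z_s^\omega$ strictly in all coordinates. An arm with index $k<s$ lies below $z_k+2h\mathbf 1$, so (4) applies to it. In the narrow case, the arms with index $s$ lie below $z_s$. In the wide case, the only arm with index $s$ that exceeds $z_s^\omega$ in coordinate $\omega+1$ is the blocker $(s,\omega)$, and it has not yet arrived.

All copies $(s,\omega,a)$ are present, and one of them sits at $z_s^\omega$. Hence $(s,\omega,a)$ has gap exactly $h\,t^\omega(a)$.

Every other present copy $(k,\nu,a)$ has gap at least $h\,t^\omega(a)$, for the following reasons.

- In the wide case, the blocker $(k,\nu)$ is present. So the gap is at least $h(t^\nu(a)+1)\ge h\,t^\omega(a)$.
- In the narrow case with $k<s$, the copy at $z_s$ gives the same bound.
- In the narrow case with $k=s$ and $\nu\neq\omega$, the arm $a$ is not sensitive. So the gap equals $h\,t^\omega(a)$.

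This proves the claim.

In particular, some copy always reaches level $j+1$. At that level the blockers have gap at least $1/2$, and they affect no other gap. Duplicate arms affect no gap either. So for tolerances below $1/2$, the final survivors are copies of the arms that survive levels $j+1,\dots,l$ from the set in the claim.

If $s\le N'$ and $\eta\le r_j$, then $\lfloor\eta/h\rfloor\le N$. Thus $G'$ inherits the colour property and is a ladder. In the wide case, the sensitive arms of $G'$ are the blockers, so $G'$ is costly. In the narrow case they are copies of sensitive arms, so $G'$ is costly if $G$ is. ∎

Iterating Lemma 4 gives a 2-ladder $G$ of length $N\ge\prod_{j\ge2}(8r_j)^{-p_j}$. It is costly if some intermediate level is wide. Put $\epsilon=r_1/N$, which is at most $\min\{1/8,\Pi(8\mathbf r)\}$.

**If level 1 is narrow,** give each $a\in G$ the level-1 reward $-\epsilon\,t^\omega(a)$ in table $\mu^\omega$. Level 1 then leaves exactly $G^\omega_{\lfloor\eta_1/\epsilon\rfloor}$. The tables differ only on sensitive arms.

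**If level 1 is wide,** apply the construction of Lemma 4 with $j=1$, so that $h=\epsilon$ and $z_0=\mathbf 0$. Keep only the copies $(0,\nu,a)$ and the blockers $(0,\nu)$. In table $\mu^\omega$, move the blocker $(0,\omega)$ back to $z_0^\omega$. It then coincides on level 1 with a copy, so it affects no gap. By the claim with $s=0$, the originals of the copies that pass level 1 form $G^\omega_{\lfloor\eta_1/\epsilon\rfloor}$. The tables differ only on the two blockers, and neither passes level 2 when $\eta_2<1/2$.

In both cases every $\mathbf r$-optimal arm for $\mu^\omega$ has colour $\omega$, and properties 1–4 follow.

It remains to count the arms. The base case has at most $1/r_l$ of them. By induction, each application of Lemma 4 has
$$N'+1\le\prod_{j\ge2}r_j^{-p_j}\le\frac1{8\,\Pi(\mathbf r)},$$
so it multiplies the count by at most $1/\Pi(\mathbf r)$. Level 1 multiplies the count by at most 3. The total is therefore at most $\Pi(\mathbf r)^{-l}$. ∎

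### E. Proof of Theorem 5

We hide the index $\omega$ of Theorem 4 in a high-dimensional parameter. The next lemma is a soft-covering argument in the style of Han and Verdú (1993), made uniform over adaptive learners.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that the following holds for all integers $D\ge2$ and $M\ge D^4$. There are disjoint nonempty sets $U_0,U_1\subset\mathbb R^D$, each of size at most $M$, with two properties.*

1. *All distinct $u,v\in U_0\cup U_1$ satisfy $1/2\le\|u\|^2\le2$ and $\langle u,v\rangle\le1/4$.*
2. *Let $\alpha>0$. Suppose that a procedure adaptively chooses $n\le c_0D\min\{D,\log M\}/\alpha^2$ vectors $w$ with $\|w\|\le\alpha$, and observes each $\langle w,u\rangle$ with standard Gaussian noise. Let $Q_\omega$ be the law of its history, including its internal randomness, when $u$ is uniform on $U_\omega$. Then $\mathrm{TV}(Q_0,Q_1)\le1/4$.*

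*Proof.* Put $k=\min\{D/200,\log M\}$, and let $k_0$ be a large absolute constant.

If $k<k_0$, then $D$ is bounded by an absolute constant. Take $U_0=\{\mathbf e_1\}$ and $U_1=\{-\mathbf e_1\}$. The Kullback–Leibler divergence is at most $2n\alpha^2\le2c_0D^2$, so Pinsker's inequality suffices when $c_0$ is small.

Now let $k\ge k_0$, so that $D\le e^{k/4}$. Form each $U_\omega$ from $\lfloor e^k\rfloor$ independent samples of $\pi=\mathcal N(0,I_D/D)$, and let $\pi_\omega$ be its empirical measure. A norm condition fails with probability at most $2e^{-D/16}$. Given $\|v\|^2\le2$, we have $\langle u,v\rangle>1/4$ with probability at most $e^{-D/64}$. So property 1 fails with probability at most $6e^{2k-D/64}\le6e^{-k}$.

For a class of sets with VC dimension $\mathsf v$, the expected uniform deviation of an empirical measure of $s$ samples is $O(\sqrt{\mathsf v/s})$ (Vershynin 2018, Theorem 8.3.23). The superlevel sets of quadratic polynomials on $\mathbb R^D$ have VC dimension $O(D^2)$. By Markov's inequality, we can fix $U_0,U_1$ with property 1 such that
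$$|\pi_\omega(R)-\pi(R)|\le C_1e^{-k/4}\tag{5}$$
for both $\omega$ and every such superlevel set $R$. Here $C_1$ is an absolute constant. This choice does not depend on the procedure.

Let $Q$ be the law of the history when $u\sim\pi$. Let $\phi_u$ be the density, relative to $Q$, of the history given $u$. For a fixed history, $\log\phi_u$ is quadratic in $u$, and $\int\phi_u\,d\pi(u)=1$. Put $B=e^{k/8}$. Integrating (5) over the superlevel sets of $\phi_u$ at heights in $(0,B)$ gives
$$\frac{dQ_\omega}{dQ}=\int\phi_u\,d\pi_\omega\ge\int\min\{\phi_u,B\}\,d\pi-C_1e^{-k/8}.$$
Consequently
$$\mathrm{TV}(Q_\omega,Q)=\mathbb E_Q\Big(1-\frac{dQ_\omega}{dQ}\Big)_+\le\mathbb P(\phi_u>B)+C_1e^{-k/8},$$
where $\mathbb P$ is the joint law of $u\sim\pi$ and the resulting history.

Under $\mathbb P$, the mean of $\log\phi_u$ is the mutual information between $u$ and the history. The posterior of $u$ is always Gaussian with covariance at most $I_D/D$. So each observation contributes at most $\frac12\log(1+\alpha^2/D)$, and
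$$\mathbb E\log\phi_u\le\frac{n\alpha^2}{2D}\le100c_0k.$$
Also $\mathbb E(\log\phi_u)_-\le1$, because $x\log(1/x)\le1$. Markov's inequality now gives $\mathbb P(\phi_u>B)\le800c_0+8/k$. For large $k_0$ and small $c_0$, both $Q_\omega$ are within $1/8$ of $Q$. ∎

**The instances.** Fix $\mathbf r\in(0,1/8]^l$, and suppose that
$$K\ge\big(2d^4\,\Pi(\mathbf r)^{-l}\big)^2.\tag{6}$$
Take $\mu^0,\mu^1,\epsilon$ from Theorem 4. Take $U_0,U_1$ from Lemma 5 with $D=d-m$ and $M=\lfloor\sqrt K\rfloor$. Then $D\min\{D,\log M\}\ge\Lambda/8$.

Call an arm $a$ *disputed* if $\mu^0(a)\ne\mu^1(a)$. Let $\underline\mu(a)$ be the coordinatewise minimum of these two vectors. We replace each arm by one or more *versions*.

- Every arm has a version with context $(\underline\mu(a),\mathbf 0)/\sqrt{m+2}$.
- A disputed arm that is higher in table $\mu^\nu$ also has, for each $v\in U_\nu$, a version with context
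$$\big(\underline\mu(a)-\epsilon\mathbf 1_{L_1},\ v/\|v\|^2\big)/\sqrt{m+2}.$$

By (6), there are at most $K$ versions. For $u\in U_0\cup U_1$, define
$$\boldsymbol\theta_i^*=\big(\mathbf e_i,\ 2\epsilon u\,\mathbb I(i\in L_1)\big)/\sqrt2 .$$
All contexts and parameters have norm at most 1. Put $\kappa=(2m+4)^{-1/2}$.

The version indexed by $v$ has mean vector
$$\kappa\Big(\underline\mu(a)+\epsilon\big(2\langle u,v\rangle/\|v\|^2-1\big)\mathbf 1_{L_1}\Big).$$
The coefficient $2\langle u,v\rangle/\|v\|^2-1$ equals 1 if $v=u$, and is at most 0 otherwise. So when $u\in U_\omega$, each arm $a$ has a version with mean exactly $\kappa\mu^\omega(a)$. Its other versions differ only by being weakly lower on level 1. They affect no gap, and they survive only if the exact version does.

It follows that a version can be $\kappa\mathbf r$-optimal only if its arm is $\mathbf r$-optimal for $\mu^\omega$. Likewise, its tolerance gap is at least $\kappa$ times the gap of its arm under $\mu^\omega$.

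**Indistinguishability.** Only versions of disputed arms carry information about $u$. For such a pull, the sum of the level-1 rewards divided by $\sqrt{m_1}$ is a sufficient statistic. Up to a known shift, it is an observation as in Lemma 5, with $\|w\|\le2\epsilon\kappa\sqrt{2m_1}\le2\epsilon$.

Let $n$ be the largest integer that Lemma 5 allows for $\alpha=2\epsilon$. Then
$$n+1\ge\frac{c_0\Lambda}{32\,\Pi(8\mathbf r)^2}.\tag{7}$$
Interrupt the learner when it requests its $(n+1)$-th pull of a version of a disputed arm. A procedure as in Lemma 5 can simulate this interrupted run.

Suppose that two events $B_0,B_1$ of the interrupted run cover all outcomes. Then $Q_0(B_0)+Q_1(B_1)\ge3/4$, and so
$$\mathbb P_u(B_\omega)\ge3/8\quad\text{for some }\omega\text{ and some }u\in U_\omega.\tag{8}$$

**Part (a).** Set every $r_j$ equal to $r=\frac18(\Lambda/T)^{1/(2p+1)}$. Since $d\le\Lambda\le T$ and $\Pi(\mathbf r)^{-1}\le8^p\sqrt T$, condition (6) follows from $K\ge T^C$ when $C$ is large.

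Let $B_\omega$ be the event that the run is interrupted, or that at least $T/2$ pulls are versions of arms that are not $\mathbf r$-optimal for $\mu^\omega$. By property 3 of Theorem 4, these two events cover all outcomes. By property 4, when $u\in U_\omega$ the regret on $B_\omega$ is at least $\frac\kappa2\min\{n+1,rT\}$.

By (7), we have $n+1\ge c_0rT/4$. So (8) gives an instance on which
$$\mathbb E\,TR(T)\ge\frac{3\kappa}{16}\min\{c_0/4,1\}\,rT.$$

**Part (b).** Consider a learner that finds a $\kappa\mathbf r$-optimal arm with probability at least $3/4$ on every instance. We may assume that it stops almost surely. Let $B_\omega$ be the event that the run is interrupted, or that the output is a version of an arm that is not $\mathbf r$-optimal for $\mu^\omega$. These two events again cover all outcomes.

In the instance given by (8), the run is interrupted with probability at least $3/8-1/4=1/8$. So the expected number of pulls is at least $(n+1)/8$. Apply (7), and replace $\mathbf r$ by $\mathbf r/\kappa$. For large $C$, the hypotheses of part (b) ensure that $r_j/\kappa\le1/8$ and that (6) holds. ∎

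## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Abernethy, J.; Schapire, R. E.; and Syed, U. 2024. Lexicographic optimization: Algorithms and stability. arXiv:2405.01387.

Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3: 397–422.

Auer, P.; Chiang, C.-K.; Ortner, R.; and Drugan, M. 2016. Pareto front identification from stochastic bandit feedback. In *AISTATS*.

Cheng, J.; Xue, B.; Yi, J.; and Zhang, Q. 2024. Hierarchize Pareto dominance in multi-objective stochastic linear bandits. In *AAAI*.

Dani, V.; Hayes, T. P.; and Kakade, S. M. 2008. Stochastic linear optimization under bandit feedback. In *COLT*.

Diana, E.; Gill, W.; Globus-Harris, I.; Kearns, M.; Roth, A.; and Sharifi-Malvajerdi, S. 2021. Lexicographically fair learning: Algorithms and generalization. In *FORC*.

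Drugan, M. M.; and Nowé, A. 2013. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*.

Han, T. S.; and Verdú, S. 1993. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3).

Henzinger, M.; Peale, C.; Reingold, O.; and Shen, J. H. 2022. Leximax approximations and representative cohort selection. arXiv:2205.01157.

Hüyük, A.; and Tekin, C. 2021. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6).

Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning. In *STOC*.

Lai, L.; Fiaschi, L.; Cococcioni, M.; and Deb, K. 2021. Solving mixed Pareto-lexicographic multiobjective optimization problems: The case of priority levels. *IEEE Transactions on Evolutionary Computation*, 25(5).

Lu, S.; Wang, G.; Hu, Y.; and Zhang, L. 2019. Multi-objective generalized linear bandits. In *IJCAI*.

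Maiti, A.; Xu, Y.; and Jamieson, K. 2026. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

Manzini, P.; and Mariotti, M. 2007. Sequentially rationalizable choice. *American Economic Review*, 97(5).

*Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity.* 2026. arXiv:2612.11476.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Waltz, F. M. 1967. An engineering approach: Hierarchical optimization criteria. *IEEE Transactions on Automatic Control*, 12(2).

Xue, B.; Cheng, J.; Liu, F.; Wang, Y.; Zhang, L.; and Zhang, Q. 2025. Lexicographic Lipschitz bandits: New algorithms and a lower bound. *JMLR*, 26(223).

Xue, B.; Wan, Y.; Lu, Z.; and Zhang, Q. 2026a. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. In *AAAI*.

Xue, B.; Cheng, J.; Wan, Y.; and Qiu, S. 2026b. When more objectives make identification easier: The role of preferences and feedback. arXiv:2610.18577.

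Zitzler, E.; and Thiele, L. 1999. Multiobjective evolutionary algorithms: A comparative case study and the strength Pareto approach. *IEEE Transactions on Evolutionary Computation*, 3(4).
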